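# When Is Sliced Multi-Marginal Transport a Barycenter Problem?

Claude

*Autonomous unpublished manuscript*

## Abstract

The squared multi-marginal Wasserstein distance is the optimal value of the Wasserstein barycenter problem. Its sliced counterpart is in general only a lower bound for the sliced barycenter problem, because the barycenters of the slices need not come from a single measure. In this work, we ask on which statistical models the bound is an equality, and study models closed under mixing and rescaling. We show that (i) no full-dimensional model has this property in dimension four or higher, (ii) in dimension three, the models that have it consist of scale mixtures of one measure from an explicit finite-dimensional family, and (iii) in every dimension $d\ge2$, a model containing a bounded density has it exactly when it is a linear image of scale mixtures of a possibly off-center sphere in $\mathbb R^3$. In particular, equality holds for all rotation-invariant measures if and only if the dimension is one or three. We end with closed forms for sliced barycenters and multi-task density estimators on these models.

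## 1 Introduction

Multi-marginal transport with the barycentric cost measures the spread of several probability measures: by a theorem of Agueh and Carlier [1], it equals their mean squared distance to a Wasserstein barycenter. Cohen et al. [4] introduced a scalable version, the sliced multi-marginal Wasserstein distance $\mathcal{SMW}$, and used it to share structure between tasks. They showed that minimizing $\mathcal{SMW}$ over an additional marginal produces the sliced barycenter of Bonneel et al. [3]. Their result identifies minimizers. It leaves open when the *value* $\mathcal{SMW}^2$ is the mean squared distance to the barycenter. We call such tuples of measures *exact*.

Exactness can fail, since the sliced Wasserstein space is not geodesic, as shown by Park and Slepčev [9] and Kitagawa and Takatsu [8]. It holds for measures on a line, and for translates and dilates of one measure. The closest work to ours is by Hopper [7], who built a five-parameter family of sliced geodesics from spherical shells in a three-dimensional subspace. The idea of using such shells, whose projections are uniform by Archimedes' theorem, is his. More recently, Díaz Martín and Murphy [6] gave optimality certificates for sliced barycenters and treated Gaussian marginals. To our knowledge, no classification of exact families was available, and it was not known whether shells in dimension three play a special role among them.

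In this paper, we show that they do. We consider models closed under mixtures and dilations, such as Gaussian mixtures or the measures with a prescribed symmetry. We prove that the mere existence of midpoints forces a full-dimensional model into a rigid normal form and bounds its dimension by three. No symmetry, smoothness or compact support is assumed. We then find all full-dimensional exact models in dimension $d\ge3$, including new ones that are not built from shells alone, and all exact planar models that contain a bounded density.

Two steps have precedents. Our use of polynomial moments to detect ellipsoids adapts an idea of Boman [2]. The final obstruction in dimension four is related to an observation of Cozzi and Santambrogio [5, Remark 4.2] on measures whose projected densities are bounded below.

## 2 Background

Let $\mathcal P_2(\mathbb R^d)$ be the set of probability measures with finite second moment, and let $\sigma$ be the uniform probability measure on $\mathbb S^{d-1}$. For $X\sim\mu$, write $D_r\mu$ for the law of $rX$, and $Q_\mu(\theta,\cdot)$ for the left-continuous quantile function of $\theta\cdot X$. The quantile function of a real random variable $R$ is denoted by $Q_R$.

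**Sliced transport.** Let $\|\cdot\|$ be the norm of $L^2(\sigma\otimes du)$ on $\mathbb S^{d-1}\times(0,1)$. Given weights $\beta_i>0$ summing to one, put $\bar Q=\sum_i\beta_iQ_{\mu_i}$. Then [3, 4]
$$
\mathcal{SW}(\mu,\nu)=\|Q_\mu-Q_\nu\|,\qquad
\mathcal{SMW}^2(\mu_1,\dots,\mu_P)=\sum_{i=1}^P\beta_i\|Q_{\mu_i}-\bar Q\|^2 .
$$
Expanding the squares gives, for every $\nu$,
$$
\sum_{i=1}^P\beta_i\,\mathcal{SW}^2(\mu_i,\nu)=\mathcal{SMW}^2(\mu_1,\dots,\mu_P)+\|Q_\nu-\bar Q\|^2. \tag{1}
$$
A weighted tuple is **exact** if the infimum of the left side over $\nu\in\mathcal P_2(\mathbb R^d)$ equals $\mathcal{SMW}^2$. We will use the following elementary reformulation. All proofs are in Appendix A.

**Proposition 1.** *A weighted tuple is exact if and only if some $\nu\in\mathcal P_2(\mathbb R^d)$ satisfies $Q_\nu(\theta,\cdot)=\bar Q(\theta,\cdot)$ for all $\theta\in\mathbb R^d$. This $\nu$ is then the unique sliced barycenter. Exactness is preserved by linear maps $\mathbb R^d\to\mathbb R^{d'}$.*

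In particular, a pair with equal weights is exact precisely when it has a *midpoint*, that is, a measure at distance $\frac12\mathcal{SW}(\mu_1,\mu_2)$ from both.

## 3 Exact Mixture Models

**Definition 2.** A *mixture model* is a nonempty set $\mathcal C\subset\mathcal P_2(\mathbb R^d)$ closed under finite mixtures and under $D_r$ for all $r>0$. It is *spanning* if no proper linear subspace carries all its members. It is *exact* if every tuple of its members is exact for all weights.

Barycenters and midpoints are not required to belong to $\mathcal C$. By Proposition 1, a model can always be studied in the subspace it spans. Every model on a line is exact.

Throughout, $Y$ is uniform on $\mathbb S^2\subset\mathbb R^3$, $U$ is uniform on $(0,1)$, and factors in a product of random variables are independent. We write $\omega_b$ for the law of $b+Y$. The family $\mathcal S(\lambda)$ of *scale mixtures* of $\lambda$ consists of the laws of $SX$, where $X\sim\lambda$, $S\ge0$ and $\mathbb ES^2<\infty$.

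### 3.1 Models Containing a Bounded Density

**Theorem 3.** *Let $d\ge2$, and let $\mathcal C$ be a mixture model containing a measure with bounded density. The following are equivalent.*

1. *$\mathcal C$ is exact.*
2. *Any two members of $\mathcal C$ have a midpoint.*
3. *$\mathcal C\subset L_\#\mathcal S(\omega_b)$ for some linear map $L:\mathbb R^3\to\mathbb R^d$ and some $|b|\le1$.*

*In particular, these conditions force $d\le3$.*

Thus every regular exact model comes from a sphere in $\mathbb R^3$ that surrounds or passes through the origin. For familiar models, this leads to an unusual dependence on the dimension.

**Corollary 4.** *The rotation-invariant measures in $\mathcal P_2(\mathbb R^d)$ form an exact model if and only if $d\in\{1,3\}$. More generally, for $d\ge2$, the measures invariant under a closed subgroup of $O(d)$ form an exact model if and only if $d=3$ and the subgroup is transitive on $\mathbb S^2$. Finite mixtures of centered isotropic Gaussians form an exact model if and only if $d\le3$.*

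### 3.2 General Models

Without the density assumption, further models appear. For $b,c\in\mathbb R^3$ with $|b|,|c|<1$ and $y\in\mathbb S^2$, define
$$
w(y)=\frac{1+c\cdot y}{1+b\cdot y},\qquad
k(y)=\frac{1-b\cdot c}{1+c\cdot y}-\frac{1-|b|^2}{1+b\cdot y},\qquad
\kappa=\sup_y k(y). \tag{2}
$$
If $b=c$, then $w\equiv1$ and $k\equiv\kappa=0$, and we use these values also when $|b|=1$. Call $(b,c)$ *admissible* if either $b=c$ and $|b|\le1$, or $|b|,|c|<1$ and $\kappa<1$. For an admissible pair, define a nonnegative measure $\lambda_{b,c}$ by
$$
\int f\,d\lambda_{b,c}=(1-\kappa)\,\mathbb E\Big[w(Y)\Big(f(b+Y)+\big(\kappa-k(Y)\big)\int_0^1 f\big(t(b+Y)\big)\,t^{-\kappa}dt\Big)\Big]. \tag{3}
$$
It consists of a weighted sphere together with a density inside it, and we will see that it has mass one. We have $\lambda_{b,b}=\omega_b$. As another example, $(0,c)$ is admissible exactly when $|c|<\frac12$, with $\kappa=|c|/(1-|c|)$.

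**Theorem 5.** *Let $d\ge3$, and let $\mathcal C$ be a spanning mixture model. The following are equivalent.*

1. *$\mathcal C$ is exact.*
2. *Any two members of $\mathcal C$ have a midpoint.*
3. *$d=3$, and $\mathcal C\subset L_\#\mathcal S(\lambda_{b,c})$ for an invertible linear map $L$ and an admissible pair $(b,c)$.*

This shows that the failure of geodesics found in [8, 9] is pervasive. For *every* measure whose support spans at least four dimensions, some two finite mixtures of its dilates are joined by no sliced geodesic. We now describe the two ingredients of the proof.

**Rigidity.** For $b,c\in\mathbb R^d$ with $|b|,|c|\le1$, let $\mathcal A_{b,c}$ be the set of laws in $\mathcal P_2(\mathbb R^d)$ of vectors $X$ such that, for some random variable $R\ge0$,
$$
\theta\cdot X\overset{d}{=}R\,(b\cdot\theta+\varepsilon_\theta)\qquad\text{for all }\theta\in\mathbb S^{d-1}. \tag{4}
$$
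Here $\varepsilon_\theta$ is a random sign with mean $c\cdot\theta$. We call $R$ the *profile* of the measure.

**Proposition 6.** *Let $d\ge2$, and let $\mathcal C$ be a spanning mixture model in which any two members have a midpoint. Then $d\le3$ and, after an invertible linear change of coordinates, $\mathcal C\subset\mathcal A_{b,c}$ for some $|b|,|c|\le1$.*

The idea is to average a measure with another one whose mass sits partly near the origin and partly near infinity. In the limit, this trims the tails of all projections at once. Few measures can be trimmed in this way, and even fewer together with all their scale mixtures.

**Positivity.** On $\mathcal A_{b,c}$, averaging the slices amounts to averaging the quantile functions of the profiles. It remains to decide which profiles correspond to nonnegative measures.

**Proposition 7.** *Let $d=3$. If $(b,c)$ is not admissible, then $\mathcal A_{b,c}=\{\delta_0\}$. If it is admissible, then $\mathcal A_{b,c}=\mathcal S(\lambda_{b,c})$, and a square-integrable $R\ge0$ is a profile if and only if*
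$$
Q_R^{\,1-\kappa}\text{ is convex and }Q_R(0+)=0. \tag{5}
$$
*This model is exact and contains the barycenters of its tuples.*

The models with $b\ne c$ are not covered by Theorem 3. Indeed, in a linear image of $\mathcal S(\omega_{b'})$, the odds of $\theta\cdot X>0$ against $\theta\cdot X<0$ equal the ratio of the corresponding conditional means of $|\theta\cdot X|$. In (4), this property forces $b=c$.

## 4 Barycenters and Multi-Task Learning in Closed Form

Sliced barycenters are usually approximated by descent methods with random projections [3, 6]. On exact models, they can be written down.

### 4.1 Barycenters of Shells

**Corollary 8.** *Let $|b|\le1$, and let $\mu_i$ be the law of $S_i(b+Y)$, where each $S_i\ge0$ takes at most $N$ values. The function $q=\sum_i\beta_iQ_{S_iU}$ is convex and piecewise linear. Let $s_1<\dots<s_J$ be its slopes, and $u_1<\dots<u_J=1$ the right endpoints of its pieces. Then $J\le PN$, and the unique sliced barycenter is the law of $S(b+Y)$, where*
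$$
\Pr\big(S=q(u_j)\big)=q(u_j)\Big(\frac1{s_j}-\frac1{s_{j+1}}\Big),\qquad \frac1{s_{J+1}}:=0 .
$$
*If $s_1=0$, the first probability is to be read as $u_1$. Moreover,*
$$
\mathcal{SMW}^2(\mu_1,\dots,\mu_P)=(1+|b|^2)\sum_i\beta_i\int_0^1|Q_{S_iU}-q|^2du .
$$

Sorting the breakpoints gives the barycenter in $\mathcal O(PN\log(PN))$ operations. For an example of Hopper's type, take $\omega_0$ and $\frac12(\delta_0+\omega_0)$ with equal weights. Their sliced barycenter is $\frac13D_{1/4}\omega_0+\frac23\omega_0$, whereas their Wasserstein barycenter is $\frac12D_{1/2}\omega_0+\frac12\omega_0$.

### 4.2 Multi-Task Density Estimation

The estimator of Cohen et al. [4] minimizes
$$
\sum_{i=1}^P\mathcal{SW}^2(\mu_i,\nu_i)+\gamma\,\mathcal{SMW}^2(\nu_1,\dots,\nu_P),\qquad\gamma\ge0. \tag{6}
$$

**Corollary 9.** *If $\mu_1,\dots,\mu_P$ belong to an exact model, then (6) has a unique minimizer over $\mathcal P_2(\mathbb R^d)^P$, given by*
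$$
Q_{\nu_i}=\frac{Q_{\mu_i}+\gamma\beta_i\sum_j\alpha_jQ_{\mu_j}}{1+\gamma\beta_i},\qquad
\alpha_j\propto\frac{\beta_j}{1+\gamma\beta_j},\quad\sum_j\alpha_j=1 .
$$

Each estimate therefore lies on a sliced geodesic from its own target to a common barycenter.

## 5 Conclusion

We studied when the Agueh–Carlier identity survives slicing on mixture models. Apart from models on a line, it can do so only in dimensions two and three, and only within the normal form (4). The classification is complete for spanning models in dimension $d\ge3$, and for planar models containing a bounded density. For other spanning planar models, we prove that (4) is necessary, but do not determine which profiles can occur together. We also do not classify individual exact tuples.

## A Proofs

We use three classical facts.

* **Khinchin's theorem.** A variable $R\ge0$ has the law of $SU$ for some $S\ge0$ if and only if its distribution function is concave on $[0,\infty)$. Equivalently, $Q_R$ is convex and $Q_R(0+)=0$.
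* **Mellin uniqueness.** A finite measure on $(0,\infty)$ with finite second moment is determined by its moments of orders $z\in(0,2)$.
* **Semialgebraic sets.** Images of semialgebraic sets under semialgebraic maps are semialgebraic. A semialgebraic subset of $\mathbb R^2$ with empty interior lies in the zero set of a nonzero polynomial.

### A.1 Exactness

**Proof of Proposition 1.** Sufficiency and uniqueness follow from (1) and the Cramér–Wold theorem.

Conversely, suppose that $\|Q_{\nu_n}-\bar Q\|\to0$. The second moments $d\|Q_{\nu_n}\|^2$ are bounded. Along a subsequence, $\nu_n$ converges weakly to some $\nu\in\mathcal P_2(\mathbb R^d)$, and $Q_{\nu_n}(\theta,\cdot)\to\bar Q(\theta,\cdot)$ in $L^2(0,1)$ for almost every $\theta$. Hence $Q_\nu(\theta,\cdot)=\bar Q(\theta,\cdot)$ for almost every $\theta$. Both sides are positively homogeneous Lipschitz maps $\mathbb R^d\to L^2(0,1)$, so they agree everywhere.

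The last claim follows from $Q_{L_\#\mu}(\theta,\cdot)=Q_\mu(L^{\mathsf T}\theta,\cdot)$. ∎

For later use, put $h(\theta)=1+b\cdot\theta$ and $p(\theta)=\frac12(1+c\cdot\theta)$ on the sphere. Condition (4) says that, for almost every $u$,
$$
Q_\mu(\theta,u)=\begin{cases}-h(-\theta)\,Q_R\big(1-\frac{u}{p(-\theta)}\big),&u<p(-\theta),\\[2pt] h(\theta)\,Q_R\big(1-\frac{1-u}{p(\theta)}\big),&u>p(-\theta).\end{cases} \tag{7}
$$
The right side is linear in $Q_R$.

### A.2 Rigidity

**Proof of Proposition 6.** By mixing finitely many members, we can choose $\mu\in\mathcal C$ carried by no linear hyperplane. Put $m=1-\mu\{0\}$ and
$$
\Omega=\{\theta\in\mathbb R^d:\mu\{x\ne0:\theta\cdot x=0\}=0\},\qquad p(\theta)=\mu\{\theta\cdot x>0\}/m .
$$
The symmetric cone $\Omega$ has full Lebesgue measure by Fubini's theorem. On $\Omega$, the function $p$ is continuous and $p(\theta)+p(-\theta)=1$. The support of $\mu$ contains two linearly independent points, so $0<p<1$ on the intersection of $\Omega$ with a nonempty open set.

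**Step 1: all projections can be trimmed at once.** Let $\nu$ be a finite mixture of dilates of $\mu$, and let $0<v<m$. Put
$$
\mu_n=(1-v/m)\,D_{1/n}\mu+(v/m)\,D_n\mu,\qquad J_\theta=\big(vp(-\theta),\,1-vp(\theta)\big).
$$
Dilating the midpoint of $\nu$ and $\mu_n$ by two gives a measure $\rho_n$ with $Q_{\rho_n}=Q_\nu+Q_{\mu_n}$. For $\theta\in\Omega$, the function $Q_{\mu_n}(\theta,\cdot)$ tends to zero on $J_\theta$ and to $\pm\infty$ outside its closure. Thus, for $\varphi\in C_c(\mathbb R)$,
$$
\int\varphi(\theta\cdot x)\,d\rho_n\longrightarrow\int_{J_\theta}\varphi\big(Q_\nu(\theta,u)\big)\,du .
$$

Compactify $\mathbb R^d$ by a sphere at infinity. A subsequence of $\rho_n$ converges to $\tau+\tau_\infty$, where $\tau$ lives on $\mathbb R^d$ and $\tau_\infty$ at infinity. The function $\varphi(\theta\cdot x)$, extended by zero, is continuous except possibly at the points at infinity orthogonal to $\theta$. These form a $\tau_\infty$-null set for almost every $\theta$. Therefore
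$$
\int\varphi(\theta\cdot x)\,d\tau=\int_{J_\theta}\varphi\big(Q_\nu(\theta,u)\big)\,du \tag{8}
$$
for almost every $\theta$, and by continuity for every $\theta\in\Omega$.

When $0<p(\theta)<1$, this projection of $\tau$ has compact support. Such directions contain a basis, so $\tau$ has compact support.

**Step 2: the trimming points describe an ellipsoid.** By (8), $\int_{J_\theta}Q_\nu(\theta,u)^j\,du$ agrees on $\Omega$ with a homogeneous polynomial of degree $j$. These polynomials form a finite-dimensional space, which is closed under pointwise limits. We may therefore take the right derivative in $v$. It follows that the $j$-th moment of
$$
\zeta_\theta=p(\theta)\,\delta_{q(\theta)}+p(-\theta)\,\delta_{-q(-\theta)},\qquad
q(\theta)=\inf\{s:\nu\{\theta\cdot x>s\}\le vp(\theta)\},
$$
is a homogeneous polynomial of degree $j$ on $\Omega$. Atoms of weight zero are omitted here. The same then holds for the central moments $m_j(\theta)$ of $\zeta_\theta$.

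Since $v<m$, we have $q(\theta)>0$ whenever $p(\theta)>0$. So the variance $V=m_2$ is positive on $\Omega$ exactly where $0<p<1$, and it is a nonzero positive semidefinite quadratic form. Replace $\Omega$ by $\{\theta\in\Omega:0<p(\theta)<1\}$. This set still has full measure and does not depend on $\nu$ or $v$.

Let $T$ be the sum of the two atoms of $\zeta_\theta$ after centering. Their product is $-V$, so
$$
m_{j+2}=Tm_{j+1}+Vm_j,\qquad m_0=1,\quad m_1=0 .
$$
Thus $T=m_3/V$ is rational, and $m_{j+2}-VT^j$ is an integer combination of the terms $V^i\cdot VT^{j-2i}$ with $1\le i\le j/2$. By induction, $VT^j$ is a polynomial for every $j$. Every power of the reduced denominator of $T$ therefore divides $V$, so $T$ is a polynomial. By homogeneity, it is linear.

The centered atoms are $T/2\pm\sqrt A$, where $A=T^2/4+V$, and their mean is zero. Consequently, on $\Omega$,
$$
q=\ell+\sqrt A,\qquad 2p-1=-\frac{T}{2\sqrt A}, \tag{9}
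$$
where $\ell$ and $T$ are linear and $A$ is a positive semidefinite quadratic form.

**Step 3: all positive parts have the same shape.** Let $\mathcal E$ be the set of functions of the form $\ell+\sqrt A$. Separating odd and even parts shows that $\mathcal E$ is closed under finite pointwise limits on $\Omega$.

Let $X\sim\mu$, and let $Z_\theta$ have the law of $\theta\cdot X$ given $\theta\cdot X>0$. Every finitely supported measure $\eta$ on $(0,\infty)$ of mass greater than one can be written as $(m/v)\sum_ia_i\delta_{r_i}$, with $\sum_ia_i=1$ and $0<v<m$. Applying (9) to $\nu=\sum_ia_iD_{r_i}\mu$ shows that
$$
\theta\longmapsto\inf\big\{s>0:\mathbb E\,\eta\big((s/Z_\theta,\infty)\big)\le1\big\}
$$
belongs to $\mathcal E$.

Fix $z\in(0,2)$, and let $\Gamma(r)$ be either $r^{-z}$ or $r^{-1}+r^{-z}$. The tails of
$$
\eta_n=2^{-n}\sum_{i=1}^{4^n}\delta_{\Gamma^{-1}(i2^{-n})}
$$
converge to $\Gamma$ from below. The limit $\mathbb E\,\Gamma(s/Z_\theta)$ is finite, continuous and strictly decreasing in $s$, from $\infty$ to $0$. The infima above therefore converge to the point where it equals one. Hence $\mathcal E$ contains both $h_z(\theta)=(\mathbb EZ_\theta^z)^{1/z}$ and the positive solution $s_z(\theta)$ of
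$$
h_1/s_z+(h_z/s_z)^z=1. \tag{10}
$$

Extend these functions to $\mathbb R^d$ by their formulas. By continuity, $\mathbb E|\theta\cdot X|^z\le(h_z(\theta)+h_z(-\theta))^z$ and $s_z\ge h_1$ everywhere. Since $\mu$ is carried by no hyperplane, the quadratic forms of $h_1$, $h_z$ and $s_z$ are positive definite. These functions are thus real analytic on the connected set $\mathbb R^d\setminus\{0\}$.

Now take $z$ irrational, and a ball on which the three functions are positive. By (10), the semialgebraic map $(h_z/s_z,\,1-h_1/s_z)$ sends this ball to a connected subset of the curve $y=x^z$. No nonzero polynomial vanishes on an arc of this curve, because the exponents $i+jz$ are distinct. So the map is constant, and by analyticity $h_z$ is a constant multiple of $h_1$.

By continuity in $z$ and Mellin uniqueness, the law of $Z_\theta/h_1(\theta)$ does not depend on $\theta\in\Omega$. For $\nu=\mu$, the function $q$ in (9) is therefore a positive multiple of $h_1$. Choose linear coordinates in which $h_1(\theta)=|\theta|+b\cdot\theta$. Then (9) gives $2p(\theta)-1=c\cdot\theta/|\theta|$ for some $c$. The inequalities $h_1\ge0$ and $0\le p\le1$ give $|b|,|c|\le1$.

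Let $R$ have the law of $Z_\theta/h_1(\theta)$ with probability $m$, and be zero otherwise. Then (4) holds for unit vectors in $\Omega$, and by weak continuity for all unit vectors. Thus $\mu\in\mathcal A_{b,c}$.

**Step 4: the parameters are common to the model.** Write $M_z^\rho(\theta)=\int_{\theta\cdot x>0}(\theta\cdot x)^z\,d\rho$. Steps 1–3 apply to every $\rho\in\mathcal C$ carried by no hyperplane. They show that
$$
\frac{(M^\rho_{z/2})^2}{M_0^\rho\,M_z^\rho}
$$
is almost everywhere constant in $\theta$, for each $z\in(0,2)$.

Given any $\nu\in\mathcal C$, apply this to the normalization of $\mu+n^{-z}D_n\nu$, and let $n\to\infty$. We find that $(M^\mu_{z/2})^2/\big(M_0^\mu(M_z^\mu+M_z^\nu)\big)$ is almost everywhere constant. Hence so is $M_z^\nu/M_z^\mu$. By continuity, $M_z^\nu=C_z\,p\,h^z$ on the sphere, for constants $C_z$.

By Mellin uniqueness, the law of $\theta\cdot x/h(\theta)$ under $\nu$, restricted to $(0,\infty)$, is $p(\theta)$ times a fixed measure whenever $p(\theta)h(\theta)>0$. This measure has mass at most one, because $p(\theta)+p(-\theta)=1$. Completing it by an atom at zero gives a profile for $\nu$. Thus $\mathcal C\subset\mathcal A_{b,c}$.

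**Step 5: the dimension is at most three.** Let $G(t)=\Pr(R>t)$, where $R$ is the profile of $\mu$. Take $\nu=\mu$ in (8). For $t>0$ and almost every unit vector $\theta$,
$$
\tau\{\theta\cdot x>t\,h(\theta)\}=p(\theta)\,(G(t)-v)_+ .
$$
Integrating over $\theta$ gives
$$
\tfrac12(G(t)-v)_+=\int K\big(|x/t-b|\big)\,d\tau(x),\qquad K(r)=\sigma\{r\theta_1>1\}.
$$
Here $K=0$ on $[0,1]$, and $K'(r)=C_d\,r^{-2}(1-r^{-2})^{(d-3)/2}$ for $r>1$.

Suppose that $d\ge4$. Then $K$ is $C^1$. With $r=|x/t-b|$, the $t$-derivative of the integrand is bounded by $K'(r)(r+1)/t\le2C_d/t$. So $(G-v)_+$ is $C^1$ on $(0,\infty)$ for every $v\in(0,m)$. In particular, $G$ is continuous, and is $C^1$ where it is positive. As $G$ decreases from $m$ to $0$, there is a point $t_0$ with $0<G(t_0)<m$ and $G'(t_0)<0$. For $v=G(t_0)$, the function $(G-v)_+$ has a corner at $t_0$, a contradiction. ∎

### A.3 Positivity in Dimension Three

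**Proof of Proposition 7.** We use a variant of Kirchhoff's formula for the wave equation. For smooth $f$, put $\tilde f(t,y)=f(t(b+y))$ and
$$
\Lambda_tf=\mathbb E\big[f(t(b+Y))+t\,(c+Y)\cdot\nabla f(t(b+Y))\big].
$$
By Archimedes' theorem, $\theta\cdot Y$ is uniform on $[-1,1]$ for every unit vector $\theta$. For $f(x)=\varphi(\theta\cdot x)$, this gives
$$
\Lambda_tf=\frac12\int_{-1}^1\frac{d}{ds}\Big[(c\cdot\theta+s)\,\varphi\big(t(b\cdot\theta+s)\big)\Big]ds
=p(\theta)\varphi\big(th(\theta)\big)+p(-\theta)\varphi\big(-th(-\theta)\big).
$$
Hence $\mu\in\mathcal A_{b,c}$ with profile $R$ if and only if
$$
\int f\,d\mu=\mathbb E\,\Lambda_Rf \tag{11}
$$
for all Fourier exponentials $f$. In that case (11) also holds for $f\in C_c^\infty(\mathbb R^3)$, by Fourier inversion and $\mathbb ER<\infty$.

**Step 1: integration by parts on the sphere.** Where $1+b\cdot y>0$, the field $\xi=c+y-w(y)(b+y)$ is tangent to $\mathbb S^2$. It equals $c^\top-w\,b^\top$, where $\top$ denotes the tangential part. On the sphere, $\operatorname{div}e^\top=-2e\cdot y$ for every constant vector $e$, and $\nabla w=\xi/(1+b\cdot y)$. Moreover,
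$$
w\,b\cdot y-c\cdot y=1-w,\qquad \frac{b\cdot\xi}{1+b\cdot y}=1-w-wk .
$$
Therefore $\operatorname{div}\xi=2(1-w)-(1-w-wk)=1-w+wk$. Since $t(c+y)\cdot\nabla f=w\,t\,\partial_t\tilde f+\xi\cdot\nabla_y\tilde f$, the divergence theorem gives
$$
\Lambda_tf=\mathbb E\Big[w(Y)\Big(t\,\partial_t\tilde f(t,Y)+\big(1-k(Y)\big)\tilde f(t,Y)\Big)\Big]. \tag{12}
$$
This holds for all smooth $f$ when $|b|,|c|<1$, and is immediate when $b=c$. For arbitrary $|b|,|c|\le1$, it holds whenever $\tilde f(t,\cdot)$ has compact support in
$$
\Sigma=\{y\in\mathbb S^2:1+b\cdot y>0,\ 1+c\cdot y>0\},
$$
with $w$ and $k$ defined on $\Sigma$ by (2).

**Step 2: sufficiency.** Let $(b,c)$ be admissible, and put $a=1-\kappa$. The variable $U^{1/a}$ has density $at^{-\kappa}$ on $(0,1)$, and
$$
\int_0^1t^{-\kappa}\big(t\,\partial_t\tilde f+(1-k)\tilde f\big)dt=\tilde f(1,y)+(\kappa-k)\int_0^1t^{-\kappa}\tilde f\,dt .
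$$
So (3) and (12) give (11) for $\mu=\lambda_{b,c}$ and $R=U^{1/a}$. Taking $f=1$ shows that $\lambda_{b,c}$ has mass one. Its scale mixture with scale $S$ thus belongs to $\mathcal A_{b,c}$, with profile $SU^{1/a}$.

**Step 3: necessity.** Let $\mu\in\mathcal A_{b,c}\setminus\{\delta_0\}$, and let $\eta\neq0$ be the law of its profile restricted to $(0,\infty)$.

The map $(t,y)\mapsto t(b+y)$ is a diffeomorphism from $(0,\infty)\times\Sigma$ onto an open set. Indeed, its Jacobian is $t^2(1+b\cdot y)$, and for $x\ne0$ the equation $|sx-b|=1$ has at most one root $s>0$. We may therefore take $\tilde f=\varphi(t)\chi(y)$ in (11) and (12), with nonnegative test functions $\varphi$ and $\chi$. Concentrating $\chi$ at a point $y\in\Sigma$ gives
$$
\int\big(t\varphi'(t)+(1-k(y))\varphi(t)\big)\,d\eta(t)\ge0 .
$$
Substituting $\varphi=t^{k(y)-1}\psi$ shows that $t^{k(y)}\eta$ has a nonpositive distributional derivative. So $\eta$ has a right-continuous density $g$, and $t^{k(y)}g(t)$ is nonincreasing for every $y\in\Sigma$.

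Choose $t_0$ with $g(t_0)>0$. Then $g(t)\ge g(t_0)(t_0/t)^{k(y)}$ for all $t<t_0$ and $y\in\Sigma$. Since $g$ is integrable, $\kappa=\sup_\Sigma k<1$. This excludes the boundary cases with $b\ne c$:

* If $|c|=1$, then $k(y)\to\infty$ as $y\to-c$.
* If $|b|=1>|c|$, then $\kappa=(1-b\cdot c)/(1-|c|)\ge1$.

Thus $(b,c)$ is admissible. Moreover, $t^\kappa g$ is nonincreasing, which says that $R^a$ has a nonincreasing density on $(0,\infty)$. By Khinchin's theorem, $R\overset d=SU^{1/a}$ for some $S\ge0$, necessarily square-integrable. Step 2 and the Cramér–Wold theorem give $\mu\in\mathcal S(\lambda_{b,c})$. The quantile form of Khinchin's theorem gives the criterion (5).

**Step 4: closure under averaging.** We first check that $\kappa\ge0$. This is clear for $b=c$. Otherwise, $k(y)$ has the sign of
$$
(1-b\cdot c)(1+b\cdot y)-(1-|b|^2)(1+c\cdot y).
$$
This affine function vanishes at the point $-b$ inside the unit ball, so it is nonnegative somewhere on the sphere. Hence $0<a\le1$.

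If profiles $R_i$ satisfy (5), then
$$
\Big(\sum_i\beta_iQ_{R_i}\Big)^a=\Big(\sum_i\beta_i\,(Q_{R_i}^a)^{1/a}\Big)^a
$$
is a weighted $\ell^{1/a}$ norm of nonnegative convex functions. It is therefore convex, and it vanishes at $0+$. So $\sum_i\beta_iQ_{R_i}$ is the quantile function of a profile. By (7), the corresponding measure satisfies $Q_\nu=\bar Q$, and Proposition 1 applies. ∎

**Proof of Theorem 5.** The implication (1)⇒(2) follows from Proposition 1. Propositions 6 and 7 give (2)⇒(3), and Propositions 7 and 1 give (3)⇒(1). ∎

### A.4 Models Containing a Bounded Density

**Proof of Theorem 3.** As above, only (2)⇒(3) needs an argument. The model is spanning, so by Proposition 6 we may assume that $d\in\{2,3\}$ and $\mathcal C\subset\mathcal A_{b,c}$. Let $\mu\in\mathcal C$ have a bounded density, and let $F$ be the distribution function of its profile. Note that $F(0)=0$.

**Step 1: $b=c$.** For every continuous function $\chi$ on the sphere,
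$$
\frac{F(t)}t\int\chi p\,d\sigma=\int\Big[\frac1t\int\chi(\theta)\,\mathbf 1\{0<\theta\cdot x\le th(\theta)\}\,d\sigma(\theta)\Big]d\mu(x).
$$
The bracket is $O(1/|x|)$ uniformly in $t$, and $1/|x|$ is $\mu$-integrable. As $t\to0$, the bracket converges to $C'_d/|x|$ times the average of $\chi h$ over $\mathbb S^{d-1}\cap x^\perp$, where $C'_d>0$.

Taking $\chi=1$ shows that $F(t)/t$ has a finite positive limit. After dilating $\mu$, we may assume that
$$
F(t)/t\to1\ \text{ as }t\to0,\qquad F(t)\le Ct\ \text{ for all }t\ge0. \tag{13}
$$
Next take $\chi(\theta)=(e\cdot\theta)\,h(-\theta)$, with $e\in\mathbb R^d$. Then $\chi h$ is odd, so
$$
0=\int\chi p\,d\sigma=\frac{e\cdot(c-b)}{2d}.
$$
Hence $b=c$. For $d=3$, Proposition 7 finishes the proof.

From now on $d=2$. Let $\bar Y$ consist of the first two coordinates of $Y$, so that $\bar Y$ has density $(2\pi)^{-1}(1-|y|^2)^{-1/2}$ on the unit disk. The derivation of (11) applies with $\bar Y$ in place of $Y$. For $\rho\in\mathcal A_{b,b}$ with profile $R$ and $f\in C_c^\infty(\mathbb R^2)$, it gives
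$$
\int f\,d\rho=\mathbb E\,I_f'(R),\qquad
I_f(t)=t\,\mathbb Ef\big(t(b+\bar Y)\big)=\frac1{2\pi}\int_{|x-tb|<t}\frac{f(x)\,dx}{\sqrt{t^2-|x-tb|^2}} . \tag{14}
$$

**Step 2: $|b|<1$.** Suppose that $|b|=1$. By (4), $\mu$ is carried by the half-plane $b\cdot x>0$. Use there the coordinates $x=s(b+y)$, with $s>0$ and $y\in\mathbb S^1\setminus\{-b\}$. Then
$$
dx=s(1+b\cdot y)\,ds\,dy,\qquad t^2-|x-tb|^2=2s(1+b\cdot y)(t-s).
$$
For a product $f=\varphi(s)\chi(y)$ of nonnegative test functions, (14) gives
$$
\int f\,d\mu=C_\varphi\int\chi(y)\,(1+b\cdot y)^{1/2}\,dy,
$$
and $C_\varphi>0$ for some $\varphi$. Since $\mu$ has a bounded density, the left side is at most $C'_\varphi\int\chi(y)(1+b\cdot y)\,dy$. Concentrating $\chi$ near $-b$ gives a contradiction.

**Step 3: a linear inequality for profiles.** Fix a nonzero, nonnegative $f\in C_c^\infty(\mathbb R^2\setminus\{0\})$, and write $I=I_f$. This function is smooth and vanishes near zero. Since $|b|<1$, formula (14) shows that, for large $t$, the product $tI(t)$ is a smooth function of $1/t$ with a positive value $c_f$ at zero. Thus
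$$
I'(t)=-c_ft^{-2}+O(t^{-3}),\qquad I''(t)=O(t^{-3}),\qquad\int_0^\infty I'(t)\,dt=0. \tag{15}
$$

Let $\nu\in\mathcal C$, and let $F_\nu$ be the distribution function of its profile. Define
$$
H(u)=\inf\{t\ge0:F_\nu(t)+t\ge u\},\qquad u\ge0.
$$
This function is nondecreasing and $1$-Lipschitz, with $H(0)=0$. For $u_0>0$ and integers $n>u_0$, consider the following members of $\mathcal C$:
$$
\nu_n=\tfrac1n\nu+\big(1-\tfrac1n\big)D_n\mu,\qquad
\mu_n=\tfrac{u_0}nD_{1/n}\mu+\big(1-\tfrac{u_0}n\big)D_n\mu .
$$
By (13), the distribution functions of their profiles, multiplied by $n$, converge for $t>0$ to $F_\nu(t)+t$ and $u_0+t$, respectively. The second is at most $u_0+Ct$. Let $H_n(u)$ and $\tilde H_n(u)$ be the corresponding profile quantiles at level $u/n$. Then
$$
H_n(u)\to H(u),\qquad \tilde H_n(u)\to(u-u_0)_+,\qquad \tilde H_n(u)\ge(u-u_0)_+/C .
$$

For $s>0$, apply (14) to the midpoint of $\mu_n$ and $D_s\nu_n$, dilated by two. By (7), this gives $\int_0^nI'(\tilde H_n+sH_n)\,du\ge0$. By (15) and dominated convergence,
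$$
\int_0^\infty I'\big((u-u_0)_++sH(u)\big)\,du\ge0 .
$$
The left side vanishes at $s=0$. We may differentiate at $s=0+$, using (15) and $H(u)\le u$, to obtain $\int_0^\infty I''(t)H(u_0+t)\,dt\ge0$. Now integrate by parts, and replace $f$ by $f(\cdot/r)$, which replaces $I'(t)$ by $I'(t/r)$. We conclude that
$$
\int_0^\infty I'(t/r)\,H'(u_0+t)\,dt\le0\qquad\text{for all }r,u_0>0. \tag{16}
$$

**Step 4: concavity.** Let $\psi$ be a smooth mollification of $H'$ obtained by averaging the translates $H'(\cdot+u)$ with $u>0$. It is bounded and satisfies (16) in place of $H'$. Split the integral at $t=r$ and $t=1$, and use (15). As $r\to0$,
$$
0\ge\int_0^\infty I'(t/r)\big(\psi(u_0+t)-\psi(u_0)\big)\,dt=-c_f\,\psi'(u_0)\,r^2\log(1/r)+O(r^2).
$$
Hence $\psi'\ge0$ for every such mollification, so $H$ is convex.

The epigraph of $H$ is the set $\{(u,t):t\ge0,\ 0\le u\le F_\nu(t)+t\}$. Therefore $F_\nu$ is concave on $[0,\infty)$. By Khinchin's theorem, the profile of $\nu$ is $SU$ for some $S\ge0$. The law of $S(b+\bar Y)$ has the same profile, so it equals $\nu$. Thus $\mathcal C$ lies in the planar projection of $\mathcal S(\omega_{(b,0)})$. ∎

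### A.5 Consequences

**Proof of Corollary 4.** The case $d=1$ is immediate. For $d\ge2$, the invariant measures of a closed subgroup of $O(d)$ form a mixture model containing the standard Gaussian and $\sigma$. Suppose that it is exact. Theorem 3 places it in $L_\#\mathcal S(\omega_b)$, with $L$ surjective.

If $d=2$, all members are then absolutely continuous away from the origin, which is false for $\sigma$. If $d=3$, the mean and covariance of $\sigma$ force $b=0$ and $LL^{\mathsf T}$ to be scalar. Every invariant measure is then rotation-invariant. Applying this to the invariant probability measure on an orbit shows that the subgroup is transitive.

Conversely, the invariant measures of a subgroup transitive on $\mathbb S^2$ form the exact model $\mathcal S(\omega_0)$. Finally, mixtures of centered isotropic Gaussians are coordinate projections of members of $\mathcal S(\omega_0)$ when $d\le3$, and Theorem 3 excludes $d\ge4$. ∎

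**Proof of Corollary 8.** The profile of $\mu_i$ is $S_iU$, whose quantile function is convex and piecewise linear with at most $N$ pieces. By the proof of Proposition 7, the barycenter has a profile $SU$ with quantile function $q$.

The density of $SU$ at $t>0$ is $\mathbb E[S^{-1};S>t]$. It equals $1/s_j$ on the image of the $j$-th piece of $q$. Reading off its jumps gives the law of $S$, and a first piece of slope zero gives an atom of mass $u_1$ at zero. The formula for $\mathcal{SMW}^2$ follows from (7) and
$$
\int\big(p(\theta)h(\theta)^2+p(-\theta)h(-\theta)^2\big)d\sigma=\int\big(1+3(b\cdot\theta)^2\big)d\sigma=1+|b|^2 .\qquad∎
$$

**Proof of Corollary 9.** Replace each $Q_{\nu_i}$ in (6) by an arbitrary $X_i\in L^2(\sigma\otimes du)$, and put $\bar X=\sum_i\beta_iX_i$. The resulting objective is strictly convex, and its stationarity equations are
$$
X_i-Q_{\mu_i}+\gamma\beta_i(X_i-\bar X)=0 .
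$$
Solving for $X_i$ and averaging gives $\bar X=\sum_j\alpha_jQ_{\mu_j}$, and hence the stated formula. Each $X_i$ is a convex combination of the $Q_{\mu_j}$. By exactness and Proposition 1, it equals $Q_{\nu_i}$ for a unique measure $\nu_i$. ∎
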